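\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\title{A sharp limit on the number of external summaries in case-control logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A case-control sample identifies the slopes of a logistic model, but not its intercept or the marginal case proportion. Shi, Liu, Zheng and Yu (2024) recovered both from a fixed number of covariate means reported by an external study, and showed that their optimal asymptotic variance can only improve as means are added. We determine how many can be added. Let $n$ be the internal sample size, $q$ the number of reported means and $L$ a bound on their leverage function. If $q\exp(-n/L)\to0$, a leave-one-out estimator with no tuning parameter is asymptotically normal with the same optimal variance, and its Wald intervals are valid. Otherwise no estimator of the intercept is uniformly consistent, although the optimal variance stays bounded. The condition is therefore necessary and sufficient, with no intermediate regime. For standard lists of summaries it allows $q$ of order $n/\log n$. For the case proportion, the number of covariates may grow as well. When the second moment matrix of the summaries is known up to a constant factor, $L=o(n)$ suffices.
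\end{abstract}

\noindent{\em MSC:} 62D05, 62J12, 62C20\\
{\em Some key words}: Case-control sampling; Coupon collector; Data integration; Leverage; Many moment conditions; Minimax lower bound.

\section{Introduction}\label{intro}

When one outcome of a binary response is rare, it is economical to sample cases and controls separately. Under a logistic model this design leaves inference on the slopes unchanged (Prentice \& Pyke, 1979). It loses the intercept and the marginal case proportion, which are needed to turn odds ratios into absolute risks. They must be recovered from another source.

A convenient source is an external study that publishes summary statistics. Qin (2000) and Chatterjee et al.\ (2016) used such statistics as constraints on the internal likelihood, and Zhang et al.\ (2020) allowed for their sampling error. Hu et al.\ (2022) obtained efficiency bounds for finite-dimensional summaries. Huang et al.\ (2026) observed that detailed reports produce a very large number of constraints, and addressed the resulting computational problem. The asymptotic theory in these papers keeps the number of summaries fixed.

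For case-control data, Qin et al.\ (2015) used covariate-specific prevalences, and Quan et al.\ (2024) identified the intercept from individual unlabeled records. Our starting point is the paper of Shi et al.\ (2024), who require only an external estimate of the mean of a known function $h(X)\in\mathbb{R}^q$. Their main theorem gives the asymptotic normality of an empirical likelihood estimator when $h$ is fixed and has third moments. Two corollaries say that estimating the variance-covariance matrix of $h(X)$ from the internal data costs nothing, and that further summaries never increase the optimal variance. This suggests using every available summary, which takes us outside a theory with fixed $q$.

Growing numbers of auxiliary means have been studied in other models. The results are often stated through a bound $L\geqslant q$ on the leverage function. Donald et al.\ (2003) treated empirical likelihood with a slowly growing number of restrictions. Portier \& Segers (2019) proved a central limit theorem for control variates when $Lq=o(n)$. Newey \& Robins (2018) used cross-fitting to handle splines with $q\log q=o(n)$, and Cohen et al.\ (2013) showed that least squares is stable when $L\log n$ is a small multiple of $n$. Yu et al.\ (2024) considered semi-supervised estimation of a mean from high-dimensional summaries. In randomized experiments, where the covariates of all units are observed, Lei \& Ding (2021), Chiang et al.\ (2023), Lu et al.\ (2023) and Song (2025) developed corrections for many covariates. These results concern particular estimators. They do not locate the point at which the summaries can no longer be used by any estimator.

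In this paper we locate that point for case-control logistic regression. The normal limit of Shi et al.\ (2024), with their optimal variance, can be attained whenever
\begin{equation}\label{threshold}
q\exp(-n/L)\longrightarrow0,\qquad\text{that is,}\qquad n/L-\log q\longrightarrow\infty .
\end{equation}
If (\ref{threshold}) fails, even uniform consistency is impossible. The condition is exact in its leading constant and in its second-order term. For fixed $h$ it follows from finite second moments. The expression in (\ref{threshold}) is familiar from the matrix Chernoff bound and the coupon collector example that shows its sharpness (Tropp, 2012), where it governs invertibility of a sample Gram matrix. Our main work is to show that it already suffices for optimal inference. Near the threshold the sample Gram matrix need not be close to its expectation, and deleting a single observation can make it singular. Ordinary cross-fitting and the ordinary jackknife may then be undefined.

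Section \ref{method} sets up the problem and defines the estimator. Section \ref{theory} states the results, Section \ref{examples} gives examples, and Section \ref{conclu} discusses their scope. The proofs are in the Appendix.

\section{Method}\label{method}

\subsection{Notation and set-up}

The response $Y\in\{0,1\}$ and the covariate vector $X\in\mathbb{R}^p$ follow the model
\begin{equation}\label{logistic}
\Prob(Y=1\mid X=x)=\frac{\exp(\alpha+\beta^\top x)}{1+\exp(\alpha+\beta^\top x)} .
\end{equation}
Let $\pi=\Prob(Y=1)$, $\gamma=\log\{(1-\pi)/\pi\}$ and $\alpha^\ast=\alpha+\gamma$. The parameter of interest is $\theta=(\gamma,\alpha^\ast,\beta^\top)^\top$, which determines $\alpha$ and $\pi$. Write $F$ for the law of $X$, $F_y$ for its law given $Y=y$, and $Pf=\int f\,dP$ for any law $P$.

The internal data $(x_i,y_i)$, $i=1,\ldots,n$, consist of independent samples of fixed sizes $n_0$ from $F_0$ and $n_1$ from $F_1$. Put $\rho_y=n_y/n$. Let $Q_n$ be the empirical law of these data and $Q=\E Q_n$. Thus, under $Q$, the label equals $y$ with probability $\rho_y$ and the covariate then has law $F_y$. A subscript $i$ on a function denotes its value at $(x_i,y_i)$.

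The external study draws $N$ independent observations from $F$, independently of the internal data. It reports $N$ and the sample mean $\tilde\mu$ of a known function $h(X)\in\mathbb{R}^q$. Put $c=n/N$. We allow $N=\infty$, meaning $\tilde\mu=Fh$ and $c=0$. Define
\[
z=(1,x^\top)^\top,\quad g=(1,h^\top)^\top,\quad \tilde g=(1,\tilde\mu^\top)^\top,\quad G=Q(gg^\top),\quad \ell=g^\top G^{-1}g .
\]
The matrix $G$ is unknown, and is assumed finite and nonsingular. We call $\ell$ the leverage function. It depends only on the span of the components of $g$, and $Q\ell=q+1$. The distributions, $h$ and $q$ may all change with $n$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order.

\subsection{Identifiability issue}

Let $\lambda_0=(1-\pi)/\rho_0$ and $\lambda_1=\pi/\rho_1$. Since $F=(1-\pi)F_0+\pi F_1$,
\begin{equation}\label{mix}
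Fg=Q(\lambda_y g)=D_0\lambda,\qquad D_0=(\rho_0F_0g,\ \rho_1F_1g),\quad \lambda=(\lambda_0,\lambda_1)^\top .
\end{equation}
As Shi et al.\ (2024) observed, this identifies $\pi$, and hence $\alpha$, when $F_1h\neq F_0h$.

To use the logistic model as well, let $\xi=(\alpha^\ast+\log(\rho_1/\rho_0),\beta^\top)^\top$, $\eta=(\lambda^\top,\xi^\top)^\top$, and
\begin{gather*}
\phi=\frac{\exp(\xi^\top z)}{1+\exp(\xi^\top z)},\qquad w=\lambda_0(1-\phi)+\lambda_1\phi,\qquad \omega=w^2+cw,\\
t=\frac{\partial w}{\partial\eta}=\big(1-\phi,\ \phi,\ (\lambda_1-\lambda_0)\phi(1-\phi)z^\top\big)^\top .
\end{gather*}
Then $Q(y=1\mid x)=\phi(x)$, and $w$ is the density of $F$ with respect to the covariate law under $Q$. Hence
\[
m=\begin{pmatrix}Q_n\{z(y-\phi)\}\\ \tilde g-Q_n(wg)\end{pmatrix}
\]
has mean zero at the true $\eta$. We treat $\lambda_0,\lambda_1$ as free parameters, and recover $\theta=\theta(\eta)$ from $\xi$ and $\gamma=\log\{\lambda_0\rho_0/(\lambda_1\rho_1)\}$. Let $T=\partial\theta/\partial\eta^\top$, $\iota=(1,1,0,\ldots,0)^\top$, and
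\begin{gather}
B=Q\{\phi(1-\phi)zz^\top\},\qquad D=Q(gt^\top),\qquad \Omega=Q(\omega gg^\top),\nonumber\\
J=\diag(0,0,B)+D^\top\Omega^{-1}D,\qquad \Sigma=TJ^{-1}T^\top-\frac{\iota\iota^\top}{\rho_0\rho_1}.\label{Sigma}
\end{gather}
The matrix $\Sigma$ is the smallest asymptotic variance obtainable by combining the equations $m$, and this is what we mean by optimal. Corollary \ref{corfixed} shows that it is also the optimal variance of Shi et al.\ (2024).

With many summaries, identification does not guarantee that estimation is possible. Suppose that the external study reports a histogram and the mean of one covariate. The information on $\pi$ may lie in the part of the mean that the histogram does not explain. To extract that part we must learn the location of the covariate within each bin, and the internal sample cannot supply this for a bin that it never visits. Theorem \ref{thm2} turns this observation into a lower bound.

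\subsection{Estimation}

The optimal combination of the external equations has coefficient matrix $a=\Omega^{-1}D$, which solves a weighted least squares problem. We estimate it with the $i$th observation left out, as in jackknife instrumental variables (Angrist et al., 1999), but make an exception for observations of very high leverage. Let
\[
\cS=\Big\{i:\ g_i^\top\Big(\sum_{j=1}^ng_jg_j^\top\Big)^{-1}g_i>\frac34\Big\}.
\]
Write $[n]=\{1,\ldots,n\}$. Put $\cI_i=[n]\setminus\{i\}$ for $i\notin\cS$ and $\cI_i=[n]$ for $i\in\cS$. Given a positive weight $\omega$ and a vector function $t$, define
\begin{equation}\label{fit}
\hat a_i=\Big(\sum_{j\in\cI_i}\omega_jg_jg_j^\top\Big)^{-1}\sum_{j\in\cI_i}g_jt_j^\top .
\end{equation}
Algorithm \ref{alg} uses these fits twice, first for a pilot estimate based on (\ref{mix}) and then for one scoring step.

\begin{algorithm}[ht]
\caption{Leave-one-out estimation with many summaries}\label{alg}
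\begin{algorithmic}
\STATE Step 1. Obtain $\check\xi$ by ordinary logistic regression on the internal data. Compute (\ref{fit}) with $\omega=1$ and $t=(1-y,y)^\top$, and set
\[
\check\lambda=\Big(\sum_i\hat a_i^\top g_it_i^\top\Big)^{-1}\sum_i\hat a_i^\top\tilde g .
\]
Round each coordinate of $(\check\lambda,\check\xi)$ to the nearest multiple of $n^{-1/2}$ to get $\check\eta$.
\STATE Step 2. Evaluate the functions $\phi,w,\omega,t$ of Section 2.2 at $\check\eta$, recompute (\ref{fit}), and set
\begin{align*}
\hat U&=\big(0,0,Q_n\{z^\top(y-\phi)\}\big)^\top+n^{-1}\textstyle\sum_i\hat a_i^\top(\tilde g-w_ig_i),\\
\hat J&=\diag\big(0,0,Q_n\{\phi(1-\phi)zz^\top\}\big)+n^{-1}\textstyle\sum_i\hat a_i^\top g_it_i^\top .
\end{align*}
\STATE Step 3. Put $\hat\eta=\check\eta+\hat J^{-1}\hat U$ and $\hat T=T(\hat\eta)$. Return $\hat\theta=\theta(\hat\eta)$ and $\hat\Sigma=\hat T\hat J^{-1}\hat T^\top-\iota\iota^\top/(\rho_0\rho_1)$.
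\end{algorithmic}
\end{algorithm}

If a quantity in the algorithm is undefined, we return zero. The rounding is Le Cam's discretization device (van der Vaart, 1998, Section 5.7). With rank-one updates, all the fits (\ref{fit}) take $O(nq^2)$ operations.

\section{Theoretical results}\label{theory}

We consider sequences of models that satisfy the following conditions, with a constant $K$ and a sequence $L=L_n$.

\medskip
\noindent{\it Condition 1}. \ Each of $\rho_0,\rho_1,\pi,1-\pi$ is at least $1/K$, and $n/N\leqslant K$.

\noindent{\it Condition 2}. \ The dimension $p$ is fixed, $|\xi|\leqslant K$, $Q|x|^3\leqslant K$ and $B\succeq I/K$.

\noindent{\it Condition 3}. \ $(F_1g-F_0g)^\top G^{-1}(F_1g-F_0g)\geqslant1/K$.

\noindent{\it Condition 4}. \ $Q(\ell\,1\{\ell>L\})=o(L/n)$.
\medskip

\noindent Conditions 1 and 2 do not involve $h$. Condition 3 is the quantitative form of $F_1h\ne F_0h$, and it is preserved when summaries are added. Condition 4 holds if $\ell\leqslant L$, but also allows unbounded summaries. We assume no smoothness, no sparsity and no bound on the condition number of $G$. The span of $g$ need not approximate any particular function. Since the sequence of models is arbitrary, the conclusions are uniform over models that satisfy the conditions uniformly.

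\begin{thm}\label{thm1}
Suppose that Conditions 1 to 4 hold and $q\exp(-n/L)\to0$. Then $\Sigma$ is bounded, and
\[
\sqrt n(\hat\theta-\theta)\longrightarrow N(0,\Sigma_\infty)
\]
in distribution along every subsequence on which $\Sigma\to\Sigma_\infty$. Moreover, $\hat\Sigma-\Sigma\to0$ in probability, and the Wald intervals for $\alpha$, for $\gamma$ and for each slope have asymptotically nominal coverage.
\end{thm}

An interval for $\pi$ follows from $\pi=1/(1+e^\gamma)$. The next theorem shows that no other estimator can weaken the growth condition.

\begin{thm}\label{thm2}
Fix $p\geqslant2$ and let the sample sizes obey Condition 1. Suppose that $3\leqslant q\leqslant L$ and $\liminf q\exp(-n/L)>0$. For all large $n$ there are a function $h$ with at most $q$ components and a family $\mathcal P_n$ of models (\ref{logistic}), with covariate densities on $[0,1]^p$, such that the following hold. Every member satisfies $\ell\leqslant L$ almost surely, and satisfies Conditions 1 to 3 with a constant independent of $n$. Nevertheless,
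\begin{equation}\label{lower}
\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \sup_{P\in\mathcal P_n}P(|\tilde\alpha-\alpha|\geqslant1)>0,
\end{equation}
where the infimum is over all estimators based on the internal data and $\tilde\mu$. If $q\exp(-n/L)\to\infty$, the left side is at least $1/2$. The same statements hold for estimators $\tilde\pi$ and the event $|\tilde\pi-\pi|\geqslant1/4$.
\end{thm}

The matrices $\Sigma$ are uniformly bounded over these families, so the theory for fixed $q$ gives no warning of the failure. Together the theorems yield an equivalence. Call a sequence of models and summaries, indexed by any infinite set of values of $n$, admissible for $(q,L)$ if it has at most $q$ summaries and satisfies Conditions 1 to 4 for some $K$.

\begin{cor}\label{coriff}
Fix $p\geqslant2$, sample sizes obeying Condition 1, and sequences $3\leqslant q\leqslant L$. The following are equivalent.
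\begin{itemize}
\item[(a)] $q\exp(-n/L)\to0$.
\item[(b)] Some estimator of $\alpha$ is consistent along every admissible sequence.
\item[(c)] Algorithm \ref{alg} has all the properties in Theorem \ref{thm1} along every admissible sequence.
\end{itemize}
\end{cor}

For fixed $h$ we recover the optimal limit law of Shi et al.\ (2024), with two moments of $h$ in place of three.

\begin{cor}\label{corfixed}
Let the model and $h$ be fixed. Suppose that Condition 1 holds, $X$ lies in no affine hyperplane, $\E|X|^3<\infty$, $V=\Var\{h(X)\}$ is finite and nonsingular, and $F_1h\ne F_0h$. Then Theorem \ref{thm1} applies. For $N<\infty$, $\Sigma$ equals the $(\gamma,\alpha^\ast,\beta)$ block of the optimal matrix $\Sigma_V$ of Shi et al.\ (2024) whenever the latter is defined.
\end{cor}

The most common summary is $h(x)=x$, for which $q$ grows only if $p$ does. For the case proportion we can allow this. Run Algorithm \ref{alg} with the parameter $\xi$ and the logistic score removed, and with $\phi$ replaced by $y$. Then $w=\lambda_y$ and $t=(1-y,y)^\top$. Denote the output by $\hat\gamma_0$ and $\hat\sigma^2$. Put $T_0=(1/\lambda_0,-1/\lambda_1)$ and
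\[
\Omega_0=Q\{(\lambda_y^2+c\lambda_y)gg^\top\},\qquad \sigma^2=T_0(D_0^\top\Omega_0^{-1}D_0)^{-1}T_0^\top-\frac1{\rho_0\rho_1}.
\]

\begin{thm}\label{thm3}
Suppose that Conditions 1, 3 and 4 hold and $q\exp(-n/L)\to0$. The dimension $p$ is unrestricted, and (\ref{logistic}) need not hold. Then $\sigma^2$ is bounded, $\hat\sigma^2-\sigma^2\to0$ in probability, and $\sqrt n(\hat\gamma_0-\gamma)\to N(0,\sigma_\infty^2)$ along every subsequence on which $\sigma^2\to\sigma_\infty^2$. If (\ref{logistic}) holds and $h(x)=x$, then $\sigma^2$ equals the optimal variance $\Sigma_{11}$.
\end{thm}

Finally, either of two additional assumptions removes the logarithm from (\ref{threshold}).

\begin{cor}\label{corlog}
In Theorems \ref{thm1} and \ref{thm3}, condition (\ref{threshold}) can be replaced by $L=o(n)$ in each of the following cases.
\begin{itemize}
\item[(a)] $Q(f^\top g)^4\leqslant K\{Q(f^\top g)^2\}^2$ for all vectors $f$.
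\item[(b)] A nonrandom matrix $G_0$ with $G/K\preceq G_0\preceq KG$ is known. In this case take $\cS=\emptyset$ and add $n\tau G_0$ to the matrix inverted in (\ref{fit}), where $\tau\to0$ and $\max(L/n,\log^{-2}n)=o(\tau^2)$.
\end{itemize}
\end{cor}

For fixed $q$, knowing the second moments of the summaries has no asymptotic value for choosing the weights. When $L=o(n)$ but (\ref{threshold}) fails, knowing them up to a constant factor makes the difference between optimal inference and the absence of any uniformly consistent estimator.

\section{Examples}\label{examples}

\subsection{Frequency tables and basis expansions}

Suppose that the external study reports the frequencies of $q$ bins, equally probable under $Q$, and the mean of one further variable. One frequency is redundant, so there are $q$ summaries. If the deviation of that variable from its bin mean is at most a constant times the root mean square of this deviation, then $\ell\leqslant q+O(1)$. Under Conditions 1 to 3, Theorem \ref{thm1} therefore applies as soon as
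\[
n=q\log q+qs_n,\qquad s_n\to\infty ,
\]
however slowly $s_n$ grows. This is the sample size needed merely to observe every bin.

Suppose next that $g$ consists of $q+1$ uniformly bounded orthonormal functions on $[0,1]^p$, such as trigonometric functions, and that the covariate density under $Q$ is bounded below. Then $\ell\leqslant Cq$ for a constant $C$, and (\ref{threshold}) holds for $q\leqslant n/(C\log n)$. By comparison, the condition $Lq=o(n)$ requires $q=o(\sqrt n)$.

\subsection{Means of many covariates}

Let $F_0$ and $F_1$ be normal with a common unknown covariance matrix, so that (\ref{logistic}) holds. Suppose that their Mahalanobis distance is bounded away from zero and infinity, and take $h(x)=x$. Condition 3 and the moment bound in Corollary \ref{corlog}(a) hold. Within each class, $\ell$ is at most a constant multiple of one plus a $\chi^2_p$ variable, so Condition 4 holds with $L=C(p+\log n)$. Under Condition 1, the case proportion is thus estimated with the optimal variance whenever $p=o(n)$.

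\section{Concluding remarks}\label{conclu}

The normal limit for case-control logistic regression with external means extends to all sequences with $q\exp(-n/L)\to0$, and beyond that point uniform consistency is impossible. The lower bound is a worst-case statement. It uses nearly collinear summaries with unknown second moments, and Corollary \ref{corlog} shows that more favorable designs can go further.

Our results concern Algorithm \ref{alg}. We have not shown that the empirical likelihood estimator itself reaches the threshold, and we have not studied finite-sample performance. We take $\tilde\mu$ to be a sample mean and treat $Fh$, whose dimension grows, as a nuisance parameter. For fixed $q$, Shi et al.\ (2024) also estimate $Fh$ and allow other asymptotically normal external estimates. Inference on the intercept and the slopes when $p$ grows is not addressed here.

\appendix
\section{Appendix}

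\subsection{Proof of theorems and corollaries}\label{a1}

The estimator, $\ell$ and $\Sigma$ are unchanged when $g$ and $\tilde g$ are multiplied by the same nonsingular matrix. Except in the proofs of Theorem \ref{thm2}, Corollary \ref{corfixed} and the last assertion of Theorem \ref{thm3}, we therefore take $G=I$. Then $\ell=|g|^2$, and Bessel's inequality gives
\begin{equation}\label{bessel}
|Q(gf)|^2\leqslant Qf^2
\end{equation}
for every function $f$. By Condition 1, $F_0,F_1,F$ have densities at most $K$ with respect to $Q$, and $\lambda_y,w,\omega$ are bounded away from zero and infinity. Constants $C$ do not depend on $n$, and inequalities are asserted for large $n$. The symbol $\E_j$ denotes integration over $x_j$ alone.

Let $M=\diag(B,\Omega)$, and let $\Gamma$ be the matrix with block rows $(0,0,B)$ and $D$. Thus $-\Gamma$ is the expected Jacobian of $m$, and $J=\Gamma^\top M^{-1}\Gamma$. Put $U=\Gamma^\top M^{-1}m$.

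\begin{lem}\label{lemvar}
Under Conditions 1 and 3, the eigenvalues of $D_0^\top D_0$ lie in $[1/C,C]$. If Condition 2 also holds, so do those of $J$. Moreover, $n\Var(Am)\succeq\Sigma$ for every matrix $A$ with $A\Gamma=T$, with equality for $Am=TJ^{-1}U$.
\end{lem}

\begin{proof}
Let $\Delta=F_1g-F_0g$, and choose $f$ with $f^\top g=1$ identically. Then $Qg=Gf=f$, so $|f|=1$ and $f^\top\Delta=0$. Since $F_1g=f+\rho_0\Delta$ and $F_0g=f-\rho_1\Delta$,
\[
|D_0v|^2=(\rho_0v_0+\rho_1v_1)^2+\rho_0^2\rho_1^2(v_1-v_0)^2|\Delta|^2 .
\]
Condition 3 and (\ref{bessel}) give $1/K\leqslant|\Delta|^2\leqslant C$, which proves the first claim. Write $D=(D_0,D_1)$. We have $\|D\|\leqslant C$ by (\ref{bessel}), and $I/C\preceq\Omega\preceq CI$. The quadratic form of $J$ at $(v,v')$ is thus comparable to $|v'|^2+|D_0v+D_1v'|^2$, and hence to $|v|^2+|v'|^2$.

Let $\psi=(z^\top(y-\phi),-wg^\top)^\top$ and
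\[
s_0=(-\lambda_0,0,-1,0,\ldots,0)^\top,\quad s_1=(0,-\lambda_1,1,0,\ldots,0)^\top,\quad s_2=(\lambda_0,\lambda_1,0,\ldots,0)^\top .
\]
Direct substitution gives $t^\top s_0=-(1-\phi)w$, $t^\top s_1=-\phi w$ and $t^\top s_2=w$. Hence $\Gamma s_y=\rho_yF_y\psi(\cdot,y)$ for $y=0,1$, and $\Gamma s_2=(0,Fg^\top)^\top$. Also $Q(\psi\psi^\top)=\diag\{B,Q(w^2gg^\top)\}$. Adding the variances from the three samples, we get
\begin{equation}\label{varm}
n\Var(m)=M-\Gamma\big(s_0s_0^\top/\rho_0+s_1s_1^\top/\rho_1+c\,s_2s_2^\top\big)\Gamma^\top .
\end{equation}
Now $Ts_0=-\iota$, $Ts_1=\iota$ and $Ts_2=0$. If $A\Gamma=T$, it follows that $n\Var(Am)=AMA^\top-\iota\iota^\top/(\rho_0\rho_1)$. By the Gauss--Markov theorem, $AMA^\top\succeq TJ^{-1}T^\top$, with equality at $A=TJ^{-1}\Gamma^\top M^{-1}$.
\end{proof}

For the remaining lemmas, assume Conditions 1 and 4 and (\ref{threshold}). Then $L=o(n)$ and $q+1=Q\ell\leqslant L+o(1)$. Replacing $L$ by $\max(L,n/\log^2n)$ preserves these assumptions. We may therefore suppose that
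\[
r=L/n\to0,\qquad r\geqslant\log^{-2}n .
\]
In particular $1/n=o(r^k)$ for each fixed $k$. Also $nQ(\ell>L)\to0$, so $\max_i\ell_i\leqslant L$ with probability tending to one.

\begin{lem}\label{lemeig}
Let $\hat G=Q_n(gg^\top)$. With probability tending to one, $\hat G\succeq r^2I$. The number of elements of $\cS$ satisfies $|\cS|=o_p(r^{-2})$.
\end{lem}

\begin{proof}
We use the following consequence of Lemmas 3.4 and 5.8 of Tropp (2012). If $Z_i$ are independent $d\times d$ matrices with $0\preceq Z_i\preceq rI$ and $\sum_i\E Z_i\succeq\kappa I$, then for $s>0$,
\[
\E\tr\exp\Big(-s\sum_iZ_i\Big)\leqslant d\exp\{-(1-e^{-sr})\kappa/r\}.
\]
Take $Z_i=g_ig_i^\top1\{\ell_i\leqslant L\}/n$. Condition 4 allows $\kappa=1-r$. With $s=r^{-1}\log(1/r)$ the bound is at most $e^2(q+1)e^{-1/r}\to0$. Hence $\tr\exp(-s\hat G)=o_p(1)$.

The number of eigenvalues of $\hat G$ not exceeding $u$ is at most $r^{-u/r}\tr\exp(-s\hat G)$. Taking $u=r^2$ proves the first claim, since $r^{-r}\leqslant2$. Taking $u=2r$ shows that the spectral projection $\Pi$ onto the eigenvalues at most $2r$ has trace $o_p(r^{-2})$. When $\ell_i\leqslant L$,
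\[
g_i^\top\hat G^{-1}g_i/n\leqslant\tfrac12+g_i^\top\Pi\hat G^{-1}g_i/n .
\]
The last terms are nonnegative and sum over $i$ to $\tr\Pi$. Therefore $|\cS|\leqslant4\tr\Pi$ with probability tending to one.
\end{proof}

The next bound has no dimensional factor. Its proof is a row and column Cauchy--Schwarz argument of the kind used for operator Khintchine inequalities (Buchholz, 2001).

\begin{lem}\label{lemprod}
Let $Y_1,\ldots,Y_k$ be conformable random matrices, where $k$ is fixed and $Y_s$ is a function of $x_{j_s}$ alone. Suppose that each of them satisfies
\begin{equation}\label{letters}
\|Y\|\leqslant Cr,\qquad \|\E Y^\top Y\|+\|\E YY^\top\|\leqslant Cr/n,\qquad \|\E Y\|\leqslant C/n .
\end{equation}
If $j_1,\ldots,j_k$ take $\nu$ distinct values, then $\|\E(Y_1\cdots Y_k)\|\leqslant C'r^{k-\nu}n^{-\nu}$.
\end{lem}

\begin{proof}
Apply the factors to a fixed unit vector from right to left. Integrate out $x_j$ immediately after the leftmost occurrence of $j$, and follow the $L^2$ norm of the current random vector $f$.

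If $j$ occurs once, $f$ is multiplied by $\E Y$, which costs a factor $C/n$. Suppose that $j$ occurs $l\geqslant2$ times. At its rightmost occurrence $f$ is independent of $x_j$, so $\E|Yf|^2\leqslant\|\E Y^\top Y\|\E|f|^2$. Each intermediate occurrence costs $Cr$. At the leftmost occurrence, the Cauchy--Schwarz inequality gives $|\E_j(Yf)|^2\leqslant\|\E YY^\top\|\E_j|f|^2$. In all cases an index of multiplicity $l$ costs $O(r^{l-1}/n)$. Multiplying over the indices proves the lemma.
\end{proof}

In the next two lemmas, $\omega$ and $t$ are arbitrary nonrandom functions of $(x,y)$, possibly depending on $n$, with $1/C\leqslant\omega\leqslant C$ and $Q|t|^3\leqslant C$. We may treat the components of $t$ separately, so let $t$ be scalar. Put $a=\{Q(\omega gg^\top)\}^{-1}Q(gt)$, which is bounded by (\ref{bessel}).

The fits (\ref{fit}) need not have any moments. We replace them by surrogates that do, using a finite Neumann expansion. Such expansions are used for bias correction by Song (2025) and in the higher-order estimators discussed by Newey \& Robins (2018). Here the expansion enters only the proof, and the infinite series need not converge.

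\begin{lem}\label{lemstable}
There are functions $d,d_1,\ldots,d_n$ of the internal data such that $d_i$ does not depend on $x_i$ and, uniformly in $i\ne j$,
\begin{equation}\label{stable}
\E|d_i|^2=o(1),\qquad \E|d-d_i|^2=O(r/n),\qquad \E|d_i-\E_jd_i|^2=O(r/n).
\end{equation}
With probability tending to one, $\hat a_i-a=d_i$ for all $i\notin\cS$ and $\hat a_i-a=d$ for all $i\in\cS$.
\end{lem}

\begin{proof}
\emph{Truncation.} Let $\cT=\{\ell\leqslant L,\ t^2\leqslant L\}$ and $\bar g=g1_\cT$. Since $Q(t^2>L)\leqslant CL^{-3/2}$,
\begin{equation}\label{trunc}
nQ(\cT^c)\to0,\qquad Q(\ell1_{\cT^c})\leqslant o(r)+CL^{-1/2}\to0 .
\end{equation}
Put $\bar\Omega=Q(\omega\bar g\bar g^\top)$ and $\bar a=\bar\Omega^{-1}Q(\bar gt)$. By (\ref{trunc}) and the Cauchy--Schwarz inequality, $I/C\preceq\bar\Omega\preceq CI$ and $|\bar a-a|\to0$. For the rest of this proof, change basis so that $\bar\Omega=I$. This changes norms by bounded factors only.

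Let $\varepsilon=(t-\omega\bar a^\top g)1_\cT$. Then $|\bar g|^2+\varepsilon^2\leqslant CL$ and $Q\varepsilon^2\leqslant C$. For $\cI\subseteq[n]$ define
\[
W_j=\omega_j\bar g_j\bar g_j^\top/n,\quad W_j'=\bar g_j\varepsilon_j/n,\quad A_\cI=\sum_{j\in\cI}W_j,\quad v_\cI=\sum_{j\in\cI}W_j' .
\]
When all observations lie in $\cT$, the fit on $\cI$ is $\bar a+A_\cI^{-1}v_\cI$. Since $\E A_{[n]}=I$ and $\E v_{[n]}=0$,
\begin{equation}\label{sums}
I-A_\cI=\sum_{j=1}^n\big(\E W_j-1\{j\in\cI\}W_j\big),\qquad v_\cI=\sum_{j=1}^n\big(1\{j\in\cI\}W_j'-\E W_j'\big).
\end{equation}
We have $\|W_j\|+|W_j'|\leqslant Cr$, $\|\E W_j\|+|\E W_j'|\leqslant C/n$, $\E W_j^2\preceq Cr\E W_j$ and $\E|W_j'|^2\leqslant Cr/n$. Thus every summand in (\ref{sums}) satisfies (\ref{letters}). Those with $j\in\cI$ have mean zero.

\emph{Polynomial terms.} Let $P_k(\cI)=(I-A_\cI)^kv_\cI$ for $0\leqslant k\leqslant12$. We claim that
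\begin{align}
\E|P_k(\cI)|^2&\leqslant Cr^{k+1}&&(|\cI|\geqslant n-2),\label{poly1}\\
\E|P_k(\cI)-P_k(\cI\setminus\{j\})|^2&\leqslant Cr^{k+1}/n&&(|\cI|\geqslant n-1,\ j\in\cI).\label{poly2}
\end{align}
Expand $|P_k(\cI)|^2$ by (\ref{sums}) into products indexed by sequences of length $2k+2$. A product has mean zero if some index in $\cI$ occurs exactly once. By Lemma \ref{lemprod}, a product with $\nu$ distinct indices has mean $O(r^{2k+2-\nu}n^{-\nu})$. Contributing sequences with all indices in $\cI$ have $\nu\leqslant k+1$, and there are $O(n^\nu)$ for each $\nu$. Their total is $O(r^{k+1})$. There are $O(n^{\nu-1})$ sequences that contain an index outside $\cI$, and their total is $O(1/n)$. This proves (\ref{poly1}).

In the difference in (\ref{poly2}), the products that do not contain $j$ cancel. Every product in the squared difference therefore contains the prescribed index $j$ at least twice. The preceding argument applies with the counts reduced to $O(n^{\nu-1})$ and $O(n^{\nu-2})$. The total is $O(r^{k+1}/n+1/n^2)$, which proves (\ref{poly2}).

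\emph{The remainder.} Let $\delta=r^3$. Let $\chi$ be zero on $[0,\delta/2]$, one on $[\delta,\infty)$ and linear in between. For $A\succeq0$, put $\chi_A=\chi(\lambda_{\min}(A))$ and $\Psi(A)=\chi_AA^{-1}$, with $\Psi(A)=0$ if $\chi_A=0$. Then $\|\Psi(A)\|\leqslant2/\delta$. Define
\[
\Phi(\cI)=\sum_{k=0}^{11}P_k(\cI)+\Psi(A_\cI)P_{12}(\cI).
\]
By the finite geometric identity, $\Phi(\cI)=A_\cI^{-1}v_\cI$ whenever $A_\cI\succeq\delta I$. By (\ref{poly1}), $\E|\Phi(\cI)|^2\leqslant Cr$ for $|\cI|\geqslant n-2$.

Let $\cI$ and $j$ be as in (\ref{poly2}). Write $\cI'=\cI\setminus\{j\}$, $A'=A_{\cI'}$ and $A=A_\cI=A'+\zeta\zeta^\top/n$. Here $\zeta=\omega_j^{1/2}\bar g_j$ is independent of $A'$, $|\zeta|^2\leqslant CL$ and $\E\zeta\zeta^\top\preceq CI$. We have
\[
\Psi(A)-\Psi(A')=(\chi_A-\chi_{A'})A^{-1}-n^{-1}\chi_{A'}A^{-1}\zeta\zeta^\top A'^{-1},
\]
where a term is zero if its scalar factor is zero. Since $A\succeq A'$, the inverses in the nonzero terms have norm at most $2/\delta$. If $u$ is a unit eigenvector for the smallest eigenvalue of $A'$, then
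\[
0\leqslant\chi_A-\chi_{A'}\leqslant2(\zeta^\top u)^2/(n\delta),\qquad \E_j(\zeta^\top u)^4\leqslant CL .
\]
Consequently, for any $f$ that does not depend on $x_j$,
\[
\E_j|\{\Psi(A)-\Psi(A')\}f|^2\leqslant C\delta^{-4}(r/n)|f|^2 .
\]
Take $f=P_{12}(\cI')$ and use (\ref{poly1}) and (\ref{poly2}). This gives
\begin{equation}\label{phistable}
\E|\Phi(\cI)-\Phi(\cI')|^2\leqslant C\big(r+\delta^{-2}r^{13}+\delta^{-4}r^{14}\big)/n\leqslant Cr/n .
\end{equation}

\emph{Conclusion.} Put $d=\bar a-a+\Phi([n])$ and $d_i=\bar a-a+\Phi([n]\setminus\{i\})$. The first two bounds in (\ref{stable}) are now immediate. The third follows from (\ref{phistable}) with $\cI=[n]\setminus\{i\}$, because $\E_jd_i$ is the best $L^2$ approximation of $d_i$ that does not depend on $x_j$. For $i\notin\cS$ we have $\hat G-g_ig_i^\top/n\succeq\hat G/4$. By Lemma \ref{lemeig} and (\ref{trunc}), with probability tending to one all observations lie in $\cT$ and $A_{\cI_i}\succeq(r^2/C)I\succeq\delta I$ simultaneously for all $i$. On this event $\hat a_i=\bar a+\Phi(\cI_i)$ for every $i$.
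\end{proof}

\begin{lem}\label{lemlin}
Let $u$ be a nonrandom function of $(x,y)$ with $|u|\leqslant C$ and $|Q(ug)-Fg|=O(n^{-1/2})$. Then
\begin{align}
n^{-1}\sum_i\hat a_i^\top(\tilde g-u_ig_i)&=a^\top\{\tilde g-Q_n(ug)\}+o_p(n^{-1/2}),\label{lin1}\\
n^{-1}\sum_i\{(\hat a_i-a)^\top g_i\}^2&=o_p(1).\label{lin2}
\end{align}
\end{lem}

\begin{proof}
We may restrict the fits to the event of Lemma \ref{lemstable}, intersected with $\{\max_i\ell_i\leqslant L\}$. All moments below are unconditional moments of the surrogates. By (\ref{stable}),
\begin{equation}\label{dd}
|d|=o_p(1),\qquad \sum_i|d-d_i|^2=O_p(r),\qquad n^{-1}\sum_i|d-d_i|=o_p(n^{-1/2}).
\end{equation}
Let $\kappa_i=\E(u_ig_i)$. Then $|\kappa_i|\leqslant C$, $|Fg|\leqslant C$ and $n^{-1}\sum_i\kappa_i=Q(ug)$. In the error $n^{-1}\sum_i(\hat a_i-a)^\top(\tilde g-u_ig_i)$, substitute
\[
\tilde g-u_ig_i=(\tilde g-Fg)+(Fg-\kappa_i)-(u_ig_i-\kappa_i).
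\]

The vector $n^{-1}\sum_i(\hat a_i-a)$ has norm $o_p(1)$ and is independent of $\tilde g$, while $\Var(\tilde g)\preceq CI/n$. The first part is thus $o_p(n^{-1/2})$ by the conditional Chebyshev inequality. The second part is at most
\[
|d|\,|Fg-Q(ug)|+Cn^{-1}\sum_i|d-d_i|=o_p(n^{-1/2})
\]
in absolute value. In the third part, replace $\hat a_i-a$ by $d_i$ for all $i$. By Lemma \ref{lemeig} and (\ref{dd}), the change is at most
\[
\frac{C\sqrt L}{n}\sum_{i\in\cS}|d-d_i|\leqslant C\sqrt{\frac rn}\ |\cS|^{1/2}\Big(\sum_i|d-d_i|^2\Big)^{1/2}=o_p(n^{-1/2}).
\]

It remains to bound the sum of $Z_i=d_i^\top(u_ig_i-\kappa_i)$. We use the standard stability argument for leave-one-out sums; compare Bayle et al.\ (2020). Since $\E_iZ_i=0$, for $i\ne j$ we have $\E Z_iZ_j=\E(Z_i-\E_jZ_i)(Z_j-\E_iZ_j)$. As $\Var(u_ig_i)\preceq CI$,
\begin{align*}
\E\Big(\sum_iZ_i\Big)^2&\leqslant\sum_i\E Z_i^2+\sum_{i\ne j}\E(Z_i-\E_jZ_i)^2\\
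&\leqslant C\sum_i\E|d_i|^2+C\sum_{i\ne j}\E|d_i-\E_jd_i|^2=o(n).
\end{align*}
This proves (\ref{lin1}). The left side of (\ref{lin2}) is at most $2n^{-1}\sum_i(d_i^\top g_i)^2+2r\sum_{i\in\cS}|d-d_i|^2$. The first term has mean $o(1)$, and the second is $o_p(1)$ by (\ref{dd}).
\end{proof}

For vector $t$, the entries of $a^\top gt^\top$ are bounded in $L^{6/5}(Q)$ by H\"older's inequality, so they obey the weak law of large numbers. With (\ref{lin2}) and the Cauchy--Schwarz inequality this gives
\begin{equation}\label{lin3}
n^{-1}\sum_i\hat a_i^\top g_it_i^\top=a^\top Q(gt^\top)+o_p(1).
\end{equation}

\medskip
\noindent{\it Proof of Theorem \ref{thm1}:} \ We first treat the pilot. In Step 1 the population coefficient is $a=D_0$, and
\[
\check\lambda-\lambda=\Big(n^{-1}\sum_i\hat a_i^\top g_it_i^\top\Big)^{-1}n^{-1}\sum_i\hat a_i^\top(\tilde g-\lambda_{y_i}g_i).
\]
By (\ref{lin3}), the matrix being inverted is $D_0^\top D_0+o_p(1)$. By (\ref{lin1}) with $u=\lambda_y$, the last average is $D_0^\top\{\tilde g-Q_n(\lambda_yg)\}+o_p(n^{-1/2})$. Its leading term has mean zero and variance $O(1/n)$. Lemma \ref{lemvar} gives $\check\lambda-\lambda=O_p(n^{-1/2})$.

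The average logistic log-likelihood is concave. At $\xi$ its gradient is $O_p(n^{-1/2})$ and its Hessian is $-B+o_p(1)$. The Hessian is Lipschitz with constant $CQ_n|z|^3=O_p(1)$. Hence $\check\xi-\xi=O_p(n^{-1/2})$, and so $\check\eta-\eta=O_p(n^{-1/2})$.

Next let $\eta'=\eta+O(n^{-1/2})$ be nonrandom. Mark the quantities of Section 2.2 evaluated at $\eta'$ by a prime, with expectations still under the true $Q$. From their formulas,
\[
|w'-w|+|\omega'-\omega|\leqslant C\min(1,n^{-1/2}|z|),\qquad |t'-t|\leqslant C\min(|z|,n^{-1/2}|z|^2).
\]
Thus $Q|t'-t|^2\leqslant Cn^{-1/2}Q|z|^3\to0$. The same bound holds along the segment from $\eta$ to $\eta'$, so
\begin{equation}\label{taylor}
Q\{w'-w-t^\top(\eta'-\eta)\}^2=o(1/n).
\end{equation}
By (\ref{bessel}), $\|D'-D\|\to0$ and $|Q(w'g)-Fg|=O(n^{-1/2})$. Splitting at $|z|^2=L$ and arguing as in (\ref{trunc}), we get
\[
\|\Omega'-\Omega\|\leqslant C\sqrt r+CQ(\ell\,1\{|z|^2>L\})\to0 .
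\]
Hence $\|a'-a\|\to0$, where now $a=\Omega^{-1}D$.

Apply (\ref{lin1}) with $\omega'$, $t'$ and $u=w'$. Up to $o_p(n^{-1/2})$, the second term of $\hat U(\eta')$ is
\[
a'^\top\{\tilde g-Q_n(wg)\}-Q_n\{a'^\top g(w'-w)\}.
\]
The vector $\tilde g-Q_n(wg)$ has mean zero and variance at most $CI/n$, so $a'$ can be replaced by $a$ in the first term. By (\ref{taylor}), the Cauchy--Schwarz inequality and the weak law, the second term is $a^\top D(\eta'-\eta)+o_p(n^{-1/2})$. Expanding the logistic score and using (\ref{lin3}), we obtain
\begin{equation}\label{expand}
\hat U(\eta')=U-J(\eta'-\eta)+o_p(n^{-1/2}),\qquad \hat J(\eta')=J+o_p(1).
\end{equation}

A ball of radius $O(n^{-1/2})$ about $\eta$ contains a bounded number of points of the rounding grid. By a union bound, (\ref{expand}) therefore also holds at $\check\eta$. Since $U=O_p(n^{-1/2})$ and $\|J^{-1}\|\leqslant C$,
\[
\hat\eta-\eta=J^{-1}U+o_p(n^{-1/2}),\qquad \sqrt n(\hat\theta-\theta)=\sqrt n\,TJ^{-1}U+o_p(1).
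\]
By Lemma \ref{lemvar}, $\sqrt n\,TJ^{-1}U$ has mean zero and bounded variance $\Sigma$. It is a sum of independent centered terms. The internal ones are bounded by $Cn^{-1/2}(|z|+\sqrt\ell)$, and the external ones by $C\sqrt{n\ell}/N$. Lindeberg's condition follows from $Q|z|^3\leqslant C$, from $N\geqslant n/K$, and from $Q(\ell\,1\{\ell>\epsilon n\})\to0$ for every $\epsilon>0$. This proves the normal limit. The remaining assertions are proved in Appendix \ref{a2}.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm2}:} \ It suffices to treat $p=2$, since we can append independent uniform covariates with zero slopes. Replacing $q,L$ by $\min(q,n),\min(L,n)$ preserves each of the two hypotheses on $q\exp(-n/L)$, so assume $L\leqslant n$. Because $L\exp(-n/L)$ is bounded away from zero, $L\geqslant n/(2\log n)$ for large $n$. Put
\[
k=\lceil q/4\rceil,\qquad \varpi=1/(L-48).
\]
Then $k+2\leqslant q$, and $k\varpi\leqslant1/2$ for large $n$. Let $f_\ast=1/N$ if $N<\infty$ and $f_\ast=\varpi$ otherwise, and put $\epsilon=f_\ast/(4n)$.

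\emph{The family.} Let $X_1$ be uniform on $[0,1]$ among controls, and have density $e^x/(e-1)$ on $[0,1]$ among cases. Independently of $(X_1,Y)$ and of each other, draw $U_0$ uniformly on $[0,1]$ and a label $R\in\{0,\ldots,k+1\}$. The interior labels $1,\ldots,k$ have probability $\varpi$ each, and the two end labels share the remainder equally. For $b\in[0,1/2]^{k+2}$, put
\[
Z=X_1+U_0,\qquad X_2=\frac{R+b_R+\epsilon Z}{k+2}.
\]
Thus $X_2$ lies in bin $R$ of the partition of $[0,1]$ into $k+2$ equal bins. Let $h$ consist of $x_2$ and the indicators of $k+1$ of these bins. It does not depend on $b$. The family $\mathcal P_n$ is indexed by $b$ and $\pi\in\{1/4,3/4\}$.

The law of $X_2$ given $X_1$ has a density and is the same in both classes. Hence (\ref{logistic}) holds with $\beta=(1,0)^\top$ and $\alpha=-\log(e-1)\pm\log3$. The two end bins are at least $1/3$ apart and have conditional probability at least $1/4$ each given $X_1$. So $\Var_Q(X_2\mid X_1)$ is bounded below, as is $\Var_Q(X_1)$. Since the covariates and $\xi$ are bounded, Condition 2 follows.

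Almost surely, the components of $g$ span the same space as $Z$ and the indicators of the values of $R$. The left side of Condition 3 is the supremum of $(F_1u-F_0u)^2/Qu^2$ over this space. Taking $u=Z$ bounds it below by $\{1/(e-1)-1/2\}^2/4>0$. Finally, $R$ and $Z$ are independent under $Q$, $0\leqslant Z\leqslant2$ and $\Var_Q(Z)\geqslant1/12$. Thus $G$ is nonsingular, and on $\{R=j\}$,
\[
\ell=\frac1{Q(R=j)}+\frac{(Z-QZ)^2}{\Var_Q(Z)}\leqslant(L-48)+48=L .
\]

\emph{An unvisited bin.} Let $N_0$ be the number of interior bins with no internal observation. Since $n/L^2\to0$,
\[
\Lambda=\E N_0=k(1-\varpi)^n=\{1+o(1)\}\,k\exp(-n/L).
\]
The indicators of empty bins are negatively correlated, so $\Var(N_0)\leqslant\Lambda$. It follows that $\Prob(N_0\geqslant1)\geqslant\Lambda/(1+\Lambda)$, and that $N_0\to\infty$ in probability if $\Lambda\to\infty$. Let $\mathcal E$ be the event that one of these $N_0$ bins has positive external frequency. Since $N\varpi\geqslant N/n\geqslant1/K$,
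\[
\Prob(\mathcal E\mid N_0)\geqslant1-\exp(-N_0/K).
\]
Hence $\liminf\Prob(\mathcal E)>0$, and $\Prob(\mathcal E)\to1$ if $q\exp(-n/L)\to\infty$.

\emph{Testing.} Give $b$ the uniform prior on $[0,1/2]^{k+2}$. The report $\tilde\mu$ is equivalent to the external bin frequencies $\hat f_j$ together with
\[
H=\sum_j\hat f_jb_j+\epsilon\bar Z,
\]
where $\bar Z\in[0,2]$ is the external mean of $Z$. Construct the experiments for the two values of $\pi$ on one probability space. Use the same $b$, the same internal values of $(X_1,U_0,R)$ and the same external labels, so that only $\bar Z$ differs.

On $\mathcal E$, let $j$ be the first interior bin that is empty internally and has $\hat f_j>0$. Condition on all values of $(X_1,U_0,R)$ in both experiments, which determine $j$, and on $b_l$ for $l\ne j$. The internal data and the frequencies are then fixed and common to the two experiments, while $b_j$ is still uniform. The two conditional laws of $H$ are uniform on intervals of length $\hat f_j/2\geqslant f_\ast/2$, shifted by at most $2\epsilon$. Their total variation distance is at most $4\epsilon/f_\ast=1/n$.

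For every test between the two values of $\pi$, the prior-averaged error probabilities therefore sum to at least $(1-1/n)\Prob(\mathcal E)$. The two intercepts differ by $2\log3>2$, and the two case proportions differ by $1/2$. Applying the bound to the test that selects the value nearer to the estimate shows that the supremum in (\ref{lower}), and its analogue for $\pi$, is at least $(1-1/n)\Prob(\mathcal E)/2$.\qed

\medskip
\noindent{\it Proof of Corollary \ref{coriff}:} \ Theorem \ref{thm1} shows that (a) implies (c). Since $\Sigma$ is bounded, (c) implies (b). If (a) fails, apply Theorem \ref{thm2} along a subsequence on which $q\exp(-n/L)$ is bounded away from zero. For any estimator, a nearly worst member of each $\mathcal P_n$ gives an admissible sequence along which it is inconsistent.\qed

\medskip
\noindent{\it Proof of Corollary \ref{corfixed}:} \ For a fixed model, $G$ and $B$ are continuous in $\rho_1\in[1/K,1-1/K]$ and positive definite. This gives Conditions 2 and 3, and also $\ell\leqslant C|g|^2$. Thus $\epsilon_n=Q(\ell\,1\{\ell>\sqrt n\})\to0$. Condition 4 and (\ref{threshold}) hold with $L=\max(\sqrt n,n\sqrt{\epsilon_n})$.

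For the comparison we recall the appendix of Shi et al.\ (2024). It uses a vector $S_n$ of unbiased estimating functions for $(\theta,\mu)$, where $\mu=Fh$. The expected Jacobian of $S_n/n$ is their $-U_V^\top$. With $\iota$ padded by zeros, their variance formulas read
\[
\Var(n^{-1/2}S_n)=M_V-\frac{U_V^\top\iota\iota^\top U_V}{\rho_0\rho_1},\qquad \Sigma_V=(U_VM_V^{-1}U_V^\top)^{-1}-\frac{\iota\iota^\top}{\rho_0\rho_1}.
\]
As in Lemma \ref{lemvar}, the $\theta$ block of $\Sigma_V$ is therefore the minimum of $\Var(n^{-1/2}A'S_n)$ subject to $A'U_V^\top=(I,0)$.

Put $m_0=Q_n(y-\phi)$. In our notation the blocks of $S_n/n$ are
\[
Q_n\{z(y-\phi)\},\qquad c^{-1}V^{-1}(\tilde\mu-\mu),\qquad \frac{m_0}{\rho_0\rho_1},\qquad \mu-Q_n(wh)+\frac{\mu m_0}{\rho_0}.
\]
Since $Q_ny=\rho_1$, we have for all $\eta$ the identity
\begin{equation}\label{identity}
1-Q_nw-(\lambda_1-\lambda_0)m_0=1-\rho_0\lambda_0-\rho_1\lambda_1 .
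\end{equation}
Its right side is zero in their parametrization. The linear functions of $S_n$ are thus exactly the linear functions of $m$ and $\tilde\mu-\mu$. As $m$ does not involve $\mu$, the constraint on $A'$ says that $A'S_n/n=Am$, with $A\Gamma=T$ on the orthogonal complement of $(\rho_0,\rho_1,0,\ldots,0)^\top$. By (\ref{identity}) and its derivative, there is a vector $v$ with $v^\top m=0$ at the true parameter and $v^\top\Gamma=(\rho_0,\rho_1,0,\ldots,0)$. Adding multiples of $v^\top$ to the rows of $A$ achieves $A\Gamma=T$ without changing $Am$. The minimum is therefore $\Sigma$, by Lemma \ref{lemvar}.\qed

\medskip
\noindent{\it Proof of Theorem \ref{thm3}:} \ The first claim of Lemma \ref{lemvar}, Lemmas \ref{lemeig} to \ref{lemlin}, and the analysis of $\check\lambda$ use neither Condition 2 nor (\ref{logistic}). For nonrandom $\lambda'=\lambda+O(n^{-1/2})$, the functions $w'-w$ and $\omega'-\omega$ are uniformly $O(n^{-1/2})$, $t=(1-y,y)^\top$ is fixed, and $w$ is linear in $\lambda$. Hence (\ref{expand}) holds with
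\[
J_0=D_0^\top\Omega_0^{-1}D_0\quad\text{and}\quad D_0^\top\Omega_0^{-1}\{\tilde g-Q_n(\lambda_yg)\}
\]
in place of $J$ and $U$. Formula (\ref{varm}) holds for $\tilde g-Q_n(\lambda_yg)$ with $\Omega_0,D_0$ in place of $M,\Gamma$, and with only the first two coordinates of $s_0,s_1,s_2$. The leading term of $\sqrt n(\hat\gamma_0-\gamma)$ therefore has variance $\sigma^2$, which is bounded. The discretization and Lindeberg arguments are unchanged, and $\hat J-J_0=o_p(1)$ gives the consistency of $\hat\sigma^2$.

If (\ref{logistic}) holds and $g=z$, then $D=(D_0,D_1)$ with $D_1=(\lambda_1-\lambda_0)B$. By the Woodbury identity, the leading $2\times2$ block of $J^{-1}$ is the inverse of $D_0^\top(\Omega+D_1B^{-1}D_1^\top)^{-1}D_0$. Under $Q$, the conditional mean of $\lambda_y^2$ given $x$ is $w^2+(\lambda_1-\lambda_0)^2\phi(1-\phi)$. Hence $\Omega+D_1B^{-1}D_1^\top=\Omega_0$, and $\Sigma_{11}=\sigma^2$.\qed

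\medskip
\noindent{\it Proof of Corollary \ref{corlog}:} \ Apart from implying $L=o(n)$, condition (\ref{threshold}) was used only in Lemma \ref{lemeig}.

(a) We use the following consequence of Oliveira (2016, Theorem 1.1). Under the stated fourth moment bound, the Gram matrix of $n'$ independent draws from $Q$, divided by $n'$, dominates $G/2$ with probability tending to one when $(q+1)/n'\to0$. Take $n'=\min(n_0,n_1)$. Such a sample can be extracted from the internal data by drawing $n'$ independent Bernoulli$(\rho_1)$ labels and taking each time the next unused observation of that class. Hence $\hat G\succeq I/(2K)$ with probability tending to one. All sample leverages are then at most $2Kr$ and $\cS$ is empty, with probability tending to one. The conclusions of Lemma \ref{lemeig} follow.

(b) In the proof of Lemma \ref{lemstable}, use instead $\bar a=(\bar\Omega+\tau G_0)^{-1}Q(\bar gt)$. Then $|\bar a-a|\to0$ and $\E v_{[n]}=\tau G_0\bar a$. When all observations lie in $\cT$, the ridge fit on $\cI$ is $\bar a+\Phi(\cI)$, where
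\[
\Phi(\cI)=(A_\cI+\tau G_0)^{-1}(v_\cI-\E v_{[n]}).
\]
For $|\cI|\geqslant n-2$ this gives $\E|\Phi(\cI)|^2\leqslant Cr/\tau^2=o(1)$. For $|\cI|\geqslant n-1$ and $\cI'=\cI\setminus\{j\}$ with $j\in\cI$,
\[
\Phi(\cI)-\Phi(\cI')=n^{-1}(A_\cI+\tau G_0)^{-1}\bar g_j\{\varepsilon_j-\omega_j\bar g_j^\top\Phi(\cI')\}.
\]
Its second moment is at most $Cr/(\tau^2n)=o(1/n)$. So Lemma \ref{lemstable} holds with $o(1/n)$ in place of $O(r/n)$. This is all that the proof of Lemma \ref{lemlin} needs when $\cS$ is empty.\qed

\subsection{Estimation of the asymptotic variance-covariance matrix}\label{a2}

We complete the proof of Theorem \ref{thm1}. By (\ref{expand}) and the discretization argument, $\hat J-J=o_p(1)$. Also $\hat T-T=o_p(1)$ and $\|J^{-1}\|\leqslant C$. Therefore $\hat\Sigma-\Sigma=o_p(1)$. To justify the Wald intervals, it remains to bound the relevant variances away from zero.

The contrasts that define $\alpha=\alpha^\ast-\gamma$ and the slopes annihilate $\iota$. Their gradients in $\eta$ have norm at least one. Since $J\preceq CI$, their variances in (\ref{Sigma}) are at least $1/C$.

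For $\gamma$, let $u=\lambda_1\phi/w\in[0,1]$ and
\[
\epsilon=\mathsf{Cov}_Q(y,y-u)=\rho_0\rho_1(1-F_1u+F_0u)\geqslant\rho_1Q\{(1-\phi)u\}\geqslant1/C .
\]
The last step uses $u\geqslant\phi/C$ and $B\succeq I/K$. Put $\kappa=Q\{\epsilon u+(1-\epsilon)\phi\}$ and
\[
s=(\kappa\lambda_0,\ (\kappa-1)\lambda_1,\ 1-\epsilon,\ 0,\ldots,0)^\top .
\]
The first coordinate of $Ts$ is one, and $t^\top s/w=\kappa-\epsilon u-(1-\epsilon)\phi$. By Bessel's inequality with weight $\omega$, we have $D^\top\Omega^{-1}D\preceq Q(tt^\top/\omega)$. Since $\omega\geqslant w^2$,
\begin{align*}
s^\top Js&\leqslant(1-\epsilon)^2Q\{\phi(1-\phi)\}+\Var_Q\{\epsilon u+(1-\epsilon)\phi\}\\
&=\Var_Q\{y-\epsilon(y-u)\}\leqslant\rho_0\rho_1-\epsilon^2 .
\end{align*}
The Cauchy--Schwarz inequality gives $(TJ^{-1}T^\top)_{11}\geqslant1/(s^\top Js)$, and so $\Sigma_{11}\geqslant\epsilon^2$. Every subsequence has a further subsequence on which $\Sigma$ converges. Along it the studentized estimators converge to $N(0,1)$ by Slutsky's lemma, and hence they do so along the whole sequence.\qed

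\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Angrist, J. D., Imbens, G. W. \& Krueger, A. B. (1999). Jackknife instrumental variables estimation. {\it J. Appl. Econometrics} 14, 57--67.
\item Bayle, P., Bayle, A., Janson, L. \& Mackey, L. (2020). Cross-validation confidence intervals for test error. {\it Adv. Neural Inf. Process. Syst.} 33.
\item Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. {\it Math. Ann.} 319, 1--16.
\item Chatterjee, N., Chen, Y.-H., Maas, P. \& Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. {\it J. Amer. Statist. Assoc.} 111, 107--117.
\item Chiang, H. D., Matsushita, Y. \& Otsu, T. (2023). Regression adjustment in completely randomized experiments with many covariates. arXiv:2302.00469.
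\item Cohen, A., Davenport, M. A. \& Leviatan, D. (2013). On the stability and accuracy of least squares approximations. {\it Found. Comput. Math.} 13, 819--834.
\item Donald, S. G., Imbens, G. W. \& Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. {\it J. Econometrics} 117, 55--93.
\item Hu, W., Wang, R., Li, W. \& Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200.
\item Huang, M.-Y., Qin, J. \& Huang, C.-Y. (2026). Integration of individual participant and aggregate data under dataset shift: summary statistic comparison and scalable computation. arXiv:2603.01378.
\item Lei, L. \& Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. {\it Biometrika} 108, 815--828.
\item Lu, X., Yang, F. \& Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
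\item Newey, W. K. \& Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. {\it Probab. Theory Related Fields} 166, 1175--1194.
\item Portier, F. \& Segers, J. (2019). Monte Carlo integration with a growing number of control variates. {\it J. Appl. Probab.} 56, 1168--1186.
\item Prentice, R. L. \& Pyke, R. (1979). Logistic disease incidence models and case-control studies. {\it Biometrika} 66, 403--411.
\item Qin, J. (2000). Combining parametric and empirical likelihoods. {\it Biometrika} 87, 484--490.
\item Qin, J., Zhang, H., Li, P., Albanes, D. \& Yu, K. (2015). Using covariate-specific disease prevalence information to increase the power of case-control studies. {\it Biometrika} 102, 169--180.
\item Quan, Z., Lin, Y., Chen, K. \& Yu, W. (2024). Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.
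\item Shi, H., Liu, X., Zheng, M. \& Yu, W. (2024). Statistical inference for case-control logistic regression via integrating external summary data. arXiv preprint, May 2024.
\item Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} 12, 389--434.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Yu, F., Qi, Z. \& Zhang, Y. (2024). Semi-supervised inference using unlabeled summary statistics. arXiv:2411.15691.
\item Zhang, H., Deng, L., Schiffman, M., Qin, J. \& Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. {\it Biometrika} 107, 689--703.
\end{list}}

\end{document}
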